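# Horizon-Free Transfer of Feasible Reward Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse Reinforcement Learning (IRL) is attractive because what it learns in one environment can be reused in another. The theory of such transfer starts from the assumption that all rewards compatible with the expert share an optimal policy in the target. We remove this assumption. Let $\rho$ be the smallest worst-case regret of a stationary target policy over the compatible rewards in $[0,1]$. Even when $\rho\le4$, both cloning the expert and planning with any one compatible reward can lose nearly the entire horizon. We give a polynomial-time algorithm that uses the whole feasible set and has regret $O(\rho+\rho^2)$, independently of both horizons and of the numbers $S$ of states and $A$ of actions. The quadratic term is optimal unless NP = RP. With a generative model of a source with discount factor $\gamma$, the guarantee costs $\widetilde\Theta(S^2A/(1-\gamma)^2)$ non-expert transitions.

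## 1. Introduction

Inverse Reinforcement Learning (IRL, Ng & Russell, 2000) infers what an expert wants from what it does. Demonstrations determine only a *feasible set* of rewards. A main reason for estimating this set, rather than using Behavioral Cloning (BC), is to act in an environment where the expert was never observed.

Ramponi et al. (2021) and Metelli et al. (2021) began the finite-sample study of this task. They assume that one policy is optimal in the target for every feasible reward. With unrestricted rewards, however, this forces the expert's own policy to be optimal in the target (Lemma 3.1). IRL can therefore improve on BC only when the assumption fails.

In that case some loss is unavoidable. We measure it by the minimax regret $\rho$ over the feasible set, so that the assumption becomes $\rho=0$. This criterion is established (Regan & Boutilier, 2009; Lazzati & Metelli, 2025a), but optimizing it over a reward polytope is NP-hard (Xu & Mannor, 2009). Moreover, errors in sequential problems tend to be multiplied by the horizon (Ross & Bagnell, 2010), which makes a bound vacuous as soon as $\rho\ge1$. We therefore ask:

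(Q1) *If some policy transfers with small regret, can we efficiently find one whose regret does not grow with the horizon?*

Ramponi et al. (2021) also asked whether IRL is statistically harder than Reinforcement Learning (RL). Later lower bounds concern estimating the entire feasible set (Metelli et al., 2023; Zhao et al., 2024). Acting well in one known target could be much easier, which leads to a second question:

(Q2) *How many source samples does transfer itself require?*

**Contributions** We first show that selecting one feasible reward cannot answer (Q1) (Section 3). Our main result answers it positively with an algorithm, DETOUR, whose regret is $O(\rho+\rho^2)$ (Section 4). The underlying theorem holds for every reward polytope. We then prove that the quadratic term cannot be improved in polynomial time (Section 5). Finally, we answer (Q2) with bounds on the number of non-expert transitions that match up to logarithms (Section 6).

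## 2. Preliminaries

**Environments** The *source* $\mathcal M=(\mathcal S,\mathcal A,p,\gamma)$ and the known *target* $\mathcal M'=(\mathcal S,\mathcal A,p',\gamma')$ are finite discounted Markov decision processes without reward. Their transition operators are $P$ and $P'$. The expert $\pi^E$ is deterministic. The symbols $V_r^\pi,Q_r^\pi,V_r^*,Q_r^*$ denote values in the target under reward $r$.

**Feasible Set** Let $v_r$ be the value of $\pi^E$ in the source, and put

$$\zeta_r(s,a)=(r+\gamma Pv_r)(s,\pi^E(s))-(r+\gamma Pv_r)(s,a).$$

The feasible set is the polytope $\mathcal R=\{r\in[0,1]^{\mathcal S\times\mathcal A}:\zeta_r\ge0\}$. It contains $r^\circ(s,a)=\mathbb 1\{a=\pi^E(s)\}$.

**Plans** A *plan* $\mu$ assigns to each initial state $s$ an occupancy measure $\mu_s\ge0$ of the target:

$$\sum_a\mu_s(s',a)=\mathbb 1\{s'=s\}+\gamma'\sum_{s'',a}p'(s'|s'',a)\,\mu_s(s'',a)\qquad\text{for all }s'.$$

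Its value is $V_r^\mu(s)=\langle\mu_s,r\rangle$. Every policy induces a plan, with which we identify it. Conversely, for any given initial distribution, a plan is realized by a stationary policy (Puterman, 1994). The performance difference lemma (Kakade & Langford, 2002) gives

$$V_r^*(s)-V_r^\mu(s)=\sum_{s',a}\mu_s(s',a)\big(V_r^*(s')-Q_r^*(s',a)\big).\tag{1}$$

**Regret** For a set $K$ of rewards, define

$$\operatorname{Reg}_K(\mu)=\max_{r\in K}\|V_r^*-V_r^\mu\|_\infty .$$

Unless stated otherwise, regret refers to $K=\mathcal R$. A regret bound is thus a guarantee for the expert's unknown reward, from every initial state. Let $\rho$ and $\rho_{\det}$ be the minimum regret of stationary policies and of deterministic stationary policies, respectively. Then $\rho\le\rho_{\det}\le1/(1-\gamma')$.

Finally, $N(\pi)$ denotes the expected discounted number of steps at which $\pi$ *deviates* from $\pi^E$ in the target, maximized over initial states.

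## 3. Transferring One Reward

Assumption 4.1 of Ramponi et al. (2021) holds for some target policy exactly when $\rho=0$. An elementary observation describes this regime.

**Lemma 3.1** (Few Deviations). *Let $r^\circ\in K$ and $\operatorname{Reg}_K(\pi)\le\lambda$. Then $N(\pi)\le\lambda$. If $\lambda<1$, then $\operatorname{Reg}_K(\pi^E)\le\lambda/(1-\lambda)$.*

So BC suffices when $\rho$ is well below one. At a slightly larger constant, both BC and the standard use of IRL can fail completely.

**Theorem 3.1** (Failure of Reward Selection). *For all $0<\gamma'\le\gamma<1$, there is a two-action problem with $\rho_{\det}\le4$ in which:*

*(i) $\pi^E$ has regret at least $\frac1{1-\gamma'}-2$;*

*(ii) every feasible reward has a target-optimal policy with regret at least $\frac1{1-\gamma'}-2$.*

*If the reward makes $\pi^E$ uniquely optimal in the source, (ii) holds for all of its target-optimal policies.*

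The result covers every rule for choosing a feasible reward, including randomized rules that know the target.

## 4. Transferring the Feasible Set

Values of plans are linear in $r$, so two given behaviors can be compared over all of $K$ by linear programming. The difficulty is to compare a plan with all policies at once. Imposing one-step Bellman inequalities with tolerance $\lambda$ is tractable, but may lose $\lambda$ at every step. DETOUR instead evaluates long stretches of expert behavior exactly, and pays only at deviations and at selected *checkpoints*.

### 4.1. Checkpoints and Witnesses

Fix a polytope $K$, a tolerance $\lambda>0$ and $T=\lceil3/(1-\gamma')^2\rceil$. Given a plan $\mu$ and a set $W\subseteq\{0,\dots,T-1\}\times\mathcal S$, define, for each reward $r$,

$$U_T=V_r^\mu,\qquad Q_t=r+\gamma'P'U_{t+1},\qquad U_t(s)=\begin{cases}V_r^\mu(s)&(t,s)\in W,\\ Q_t(s,\pi^E(s))&\text{otherwise.}\end{cases}\tag{2}$$

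Thus $Q_t(s,a)$ is the value of playing $a$, following the expert until the next checkpoint in $W$ or time $T$, and then starting the plan.

Given $\mu$, we construct $W$ backward in $t$ by the rule

$$(t,s)\in W\iff\Delta_t(s):=\max_{r\in K}\big[V_r^\mu(s)-Q_t(s,\pi^E(s))\big]>4\lambda.\tag{3}$$

We also compute the one-step losses

$$\ell(s,a)=\max_{r\in K}\big[V_r^\mu(s)-(r+\gamma'P'V_r^\mu)(s,a)\big].$$

For each of these linear programs we keep one maximizing vertex of $K$, called a *witness*. The plan *passes* if

$$Q_t(s,a)\le V_r^\mu(s)+\lambda\qquad\text{for all }t,s,a\text{ and all }r\in K,\tag{4}$$

$$V_r^*(s)\le V_r^\mu(s)+\lambda\qquad\text{for all }s\text{ and all witnesses }r.\tag{5}$$

> **Algorithm 1** DETOUR
>
> **Input:** polytope $K$, target $\mathcal M'$, policy $\pi^E$, tolerance $\lambda$.
>
> 1. Run the ellipsoid method over plans. At each queried plan, compute $W$ and the witnesses.
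> 2. If (4) or (5) fails, use a violated inequality as the cut, with $W$ and a violating vertex $r$ held fixed.
> 3. Output the first plan $\mu$ that passes, if any.
> 4. Set $c(s,a)=\mathbb 1\{a\ne\pi^E(s)\}+|\{t:(t,s)\in W\}|/T$.
> 5. Among deterministic policies using only actions with $\ell(s,a)\le2\lambda$, if there are any, output one, $\widehat\pi$, that minimizes the discounted cost $c$ from every target state.

Condition (5) certifies that the drop at a checkpoint is a true loss caused by following the expert. A good policy must therefore deviate before the next checkpoint with discounted probability at least one half. Checkpoints can then be charged to deviations, which removes the horizon.

### 4.2. Regret Guarantee

**Theorem 4.1** (Regret of DETOUR). *Let $K$ be any nonempty polytope given by inequalities, and let $\pi^E$ be any deterministic policy. On rational inputs, DETOUR runs in time polynomial in the input length and $1/(1-\gamma')$. If a stationary policy $\pi$ satisfies $\operatorname{Reg}_K(\pi)\le\lambda$, then DETOUR outputs a plan with*

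$$\operatorname{Reg}_K(\mu)\le\big(3+8N(\pi)\big)\lambda .$$

*If $\pi$ is deterministic, it also outputs $\widehat\pi$, and $\operatorname{Reg}_K(\widehat\pi)\le(13+40N(\pi))\lambda$.*

The approximation factor is the number of corrections that the expert's behavior needs in the target. For the feasible set, Lemma 3.1 bounds this number by the regret itself. A selection step removes the need to know $\lambda$.

**Theorem 4.2** (Horizon-Free Transfer). *Given $(\mathcal M,\pi^E,\mathcal M')$, one can compute, in time polynomial in the input length and $1/(1-\gamma')$, a plan $\mu$ and a deterministic stationary policy $\widehat\pi$ with*

$$\operatorname{Reg}_{\mathcal R}(\mu)\le12\rho+32\rho^2,\qquad\operatorname{Reg}_{\mathcal R}(\widehat\pi)\le52\rho_{\det}+160\rho_{\det}^2 .$$

No relation between the two environments is assumed. On the problems of Theorem 3.1, the regret is an absolute constant.

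Theorem 4.1 also covers state-only rewards, linear features and several source experts, since these give polytopes. Suppose that one reward in $K$ has a unique target-optimal policy, with action gaps at least $g$. Use that policy in place of $\pi^E$. Then (1) gives $N(\pi)\le\lambda/g$, so the plan has regret at most $3\lambda+8\lambda^2/g$.

## 5. Limits of Efficient Transfer

Exhaustive search attains regret $\rho_{\det}$. The quadratic term is the price of running in polynomial time.

**Theorem 5.1** (Quadratic Hardness). *For every integer $k\ge3$ there is $\gamma_k<1$ with the following property. Fix rational discount factors with $\gamma\ge\gamma_k$ and $\gamma'/(1-\gamma')\ge k(k+1)$. Unless NP = RP, no randomized polynomial-time algorithm finds, with probability at least $2/3$, a plan of regret at most $k^2/4$ on every two-action problem with $\rho_{\det}\le3k$.*

The theorem allows $\gamma=\gamma'$, and shows that both quadratic terms in Theorem 4.2 are optimal up to constants.

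It also determines the best approximation ratio. Regret never exceeds $1/(1-\gamma')$, so Theorem 4.2 gives ratio $O(1/\sqrt{1-\gamma'})$. Taking the largest admissible $k$ above shows that this order is optimal.

## 6. Learning to Transfer with a Generative Model

Now the source is unknown. As in Ramponi et al. (2021), a query $(s,a)$ returns a next state and $\pi^E(s)$. Let

$$n=\left\lceil\frac{512\,(S+\log(2SA/\delta))}{(1-\gamma)^2}\right\rceil .$$

> **Algorithm 2** DETOUR from samples
>
> 1. Query every pair $n$ times and form the empirical operator $\widehat P$.
> 2. From each state $s$, run $\pi^E$ independently $n$ times, stopping before each step with probability $1-\gamma$. Let $\widehat d_s$ be the empirical law of the last state.
> 3. Set $\widehat v_r(s)=\frac1{1-\gamma}\sum_{s'}\widehat d_s(s')r(s',\pi^E(s'))$, and define $\widehat\zeta_r$ from $\widehat P$ and $\widehat v_r$.
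> 4. Apply the procedure of Theorem 4.2 to $\widehat{\mathcal R}=\{r\in[0,1]^{\mathcal S\times\mathcal A}:\widehat\zeta_r(s,a)\ge\frac14\text{ whenever }a\ne\pi^E(s)\}$.

**Theorem 6.1** (Sample Complexity of DETOUR). *With probability at least $1-\delta$, Algorithm 2 outputs a plan of regret $O(\rho+\rho^2)$ and a deterministic policy of regret $O(\rho_{\det}+\rho_{\det}^2)$. It uses $SAn=\widetilde O(S^2A/(1-\gamma)^2)$ transitions, together with $Sn$ expert trajectories of mean length at most $1/(1-\gamma)$.*

The guarantee has no additive error, and the sample size does not depend on the target. The number of non-expert transitions cannot be substantially reduced.

**Theorem 6.2** (Sample Lower Bound). *There is an absolute constant $C$ with the following property. Let $A\ge3$, $R\ge1$ and $L=\lceil2\log_2(20SA)\rceil$. Suppose that $S\ge CR^2L^6$ and that both $\frac1{1-\gamma}$ and $\frac1{1-\gamma'}$ are at least $CRL^3$.*

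*Then there is a family of problems with $\rho_{\det}\le3$ that share the target, the expert and the expert's transitions. Any learner that attains regret at most $R$ with probability $3/4$ on each of them makes, on one of them, at least*

$$\frac{S^2A}{CR^3L^8(1-\gamma)^2}$$

*non-expert queries in expectation.*

For constant $R$, this matches Theorem 6.1 up to logarithms. The total number of queries also matches when $A\ge1/(1-\gamma)$. RL to constant accuracy needs only $\widetilde O(SA/(1-\gamma)^3)$ queries (Agarwal et al., 2020). Hence, for large state spaces, transfer to a single known target is strictly harder than RL.

## 7. Conclusions

We have replaced the transferability assumption by a guarantee in terms of the unavoidable regret. The guarantee is free of the horizon, and no choice of a single feasible reward provides it. It is optimal among efficient algorithms, and its use of non-expert transitions is nearly optimal.

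The analysis needs the comparator to be stationary and good from every initial state, as in the original assumption. Against a stochastic comparator, our output depends on the initial distribution. This leaves a question:

(Q3) *Can one efficiently find a single stationary policy with regret $O(\rho+\rho^2)$ from all initial states?*

We have also not determined whether the cost of the expert trajectories is necessary when $A<1/(1-\gamma)$.

## A. Proofs and Derivations

### A.1. Proofs of Section 3

*Proof of Lemma 3.1.* Under $r^\circ$, the regret of $\pi$ is exactly $N(\pi)$. This proves the first claim.

Let $E=\operatorname{Reg}_K(\pi^E)$. The target advantage function of $\pi^E$ is zero on expert actions and at most $E$ elsewhere. The performance difference lemma gives $V_r^\pi-V_r^{\pi^E}\le N(\pi)E$. Hence $E\le\lambda+\lambda E$. ∎

**Registers and Comparisons** All our constructions use two kinds of states. Write $e$ for the expert's action, $h=\gamma/(1-\gamma)$ and $h'=\gamma'/(1-\gamma')$.

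A *register* $j$ is absorbing under all actions in both environments. Feasibility there means $r(j,a)\le x_j:=r(j,e)$, so $e$ is also optimal there in the target. Suppose that, at a source state $s$, actions $e$ and $a$ lead to registers drawn from $p_1$ and $p_2$. Feasibility at $(s,a)$ then reads

$$r(s,a)-r(s,e)\le h\,\langle p_1-p_2,x\rangle.\tag{6}$$

A *comparison* $p_1\succeq p_2$ is such a state in which all non-expert actions use $p_2$. In the target, all of its actions lead to a fixed register $0$. It has three properties:

- Every $r\in\mathcal R$ satisfies $\langle p_1-p_2,x\rangle\ge-1/h$.
- Zero rewards at the state satisfy (6) whenever $\langle p_1-p_2,x\rangle\ge0$.
- Each of its actions loses at most $1$ in the target.

*Proof of Theorem 3.1.* Let $m=\lceil h\rceil$, and take registers $0,1,\dots,m,\top$. Add the comparisons $\delta_j\succeq\delta_0$ for $j\in[m]$, and

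$$(1-\tfrac1m)\delta_0+\tfrac1m\delta_\top\succeq\operatorname{Unif}[m].$$

Write $\bar x=\frac1m\sum_{j\in[m]}x_j$. Every $r\in\mathcal R$ satisfies $x_j\ge x_0-1/h$ and $\bar x\le x_0+2/h$.

Add states $s_1,\dots,s_m$. In the source, both actions at $s_j$ lead to $0$. In the target, $e$ leads to a uniform register in $[m]$, and the other action $a$ leads to $j$. Then

$$Q_r^*(s_j,a)-Q_r^*(s_j,e)=r(s_j,a)-r(s_j,e)+h'(x_j-\bar x)\ge-4 .$$

Playing $a$ at every $s_j$ and $e$ elsewhere shows that $\rho_{\det}\le4$.

The reward with $x_j=x_\top=1$ and all other entries zero is feasible. It makes the displayed difference at least $h'-1$. So any policy playing $e$ at some $s_j$ has regret at least $h'-1=\frac1{1-\gamma'}-2$, which proves (i).

Finally, every feasible reward has some $j$ with $x_j\le\bar x$, and (6) gives $r(s_j,a)\le r(s_j,e)$. Thus $e$ is target-optimal at $s_j$. It is uniquely so if (6) is strict. ∎

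### A.2. Proofs of Section 4

Let $\pi$ be the comparator in Theorem 4.1, and write $N=N(\pi)$.

**Lemma A.1** (Termination). *DETOUR always terminates within the stated time. If $\pi$ exists, DETOUR finds a plan that passes.*

*Proof.* Let $\mathcal P$ be the set of plans that satisfy (4) for every set $W$, and (5) for every vertex of $K$. Since (4) is linear in $r$, it suffices to impose it at vertices. For fixed $W$ and a fixed vertex, all these inequalities are linear in $\mu$. Their encoding length is polynomial in the input length and $T$.

The ellipsoid method finds a point of such a polytope, or declares it empty, in polynomial time given a separation oracle (Grötschel et al., 1988, Theorem 6.4.1). Our tests require polynomially many linear programs. They act as a separation oracle for $\mathcal P$ until a plan passes, and every point of $\mathcal P$ passes. So DETOUR succeeds unless $\mathcal P$ is empty.

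The plan of $\pi$ lies in $\mathcal P$. Indeed, $V_r^*\le V_r^\pi+\lambda$ on $K$, and $Q_t(s,a)\le V_r^*(s)$ because $Q_t(s,a)$ is the value of a policy. ∎

Fix a passing plan $\mu$ and its checkpoints $W$. We omit the subscript $r$ when it is clear. By (2)–(4), for all $t\le T$ and $r\in K$,

$$V^\mu-4\lambda\le U_t\le V^\mu+\lambda.\tag{7}$$

For a stationary policy $\pi'$ started in $s$ at time $u<T$, define

$$M_u^{\pi'}(s)=\mathbb E\sum_{t=u}^{T-1}\gamma'^{\,t-u}\,\mathbb 1\{(t,s_t)\in W\}.$$

**Lemma A.2** (Few Checkpoints). *For all $u$ and $s$, $M_u^\pi(s)\le2N$.*

*Proof.* Fix $(t,s)\in W$. Let $r$ be its witness and $\Delta=\Delta_t(s)>4\lambda$. Write $C_j(s')=Q_j(s',\pi^E(s'))$.

Run $\pi$ from $(t,s)$. Let $\theta\ge t$ be the time of its first deviation. Let $\tau>t$ be the time of its next checkpoint, with $\tau=T$ if there is none. For every $j<T$,

$$(V^\pi-C_j)(s')=\sum_{a\ne\pi^E(s')}\pi(a|s')\big(Q^\pi(s',a)-C_j(s')\big)+\pi(\pi^E(s')|s')\,\gamma'\big[P'(V^\pi-U_{j+1})\big](s',\pi^E(s')).$$

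Here $U_{j+1}$ equals $V^\mu$ at checkpoints and at time $T$, and equals $C_{j+1}$ otherwise. Unrolling gives

$$(V^\pi-C_t)(s)=\mathbb E\Big[\gamma'^{\,\theta-t}\big(Q^\pi(s_\theta,a_\theta)-C_\theta(s_\theta)\big)\mathbb 1\{\theta<\tau\}+\gamma'^{\,\tau-t}(V^\pi-V^\mu)(s_\tau)\mathbb 1\{\theta\ge\tau\}\Big].$$

The left side is at least $\Delta-\lambda$, because $V^\pi\ge V^*-\lambda\ge V^\mu-\lambda$.

On the right, (5) shows that $Q^\pi$ and $V^\pi$ are at most $V^\mu+\lambda$ at every state. Moreover, $(V^\mu-C_\theta)(s_\theta)\le\Delta$ on $\{\theta<\tau\}$. This is an equality if $\theta=t$, and otherwise $(\theta,s_\theta)$ is not a checkpoint. Therefore

$$\Delta-\lambda\le\lambda+\Delta q,\qquad q:=\mathbb E\big[\gamma'^{\,\theta-t}\mathbb 1\{\theta<\tau\}\big],$$

and so $q\ge1-2\lambda/\Delta\ge1/2$.

Now start $\pi$ at any $(u,s)$. By the Markov property, this bound applies at every checkpoint visited. The intervals $[t,\tau)$ are disjoint, so they account for distinct deviations. Summing gives $\frac12M_u^\pi(s)\le N$. ∎

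*Proof of Theorem 4.1.* For any stationary $\pi'$ started at $(u,s)$, telescoping yields

$$(V^{\pi'}-U_u)(s)=\mathbb E\sum_{t=u}^{T-1}\gamma'^{\,t-u}\big(Q_t(s_t,a_t)-U_t(s_t)\big)+\gamma'^{\,T-u}\,\mathbb E\,(V^{\pi'}-V^\mu)(s_T).\tag{8}$$

A summand vanishes when the expert's action is played outside $W$.

*The plan.* By (4) and (7), $Q_t-U_t$ is at most $\lambda$ at checkpoints and at most $5\lambda$ elsewhere. Let $D=\max_{r\in K,s}(V_r^\pi-V_r^\mu)(s)_+$. Apply (8) with $\pi'=\pi$ and $u=0$. Using (7), Lemma A.2 and $\gamma'^{\,T}\le1/8$, we obtain

$$D\le\lambda+2N\lambda+5N\lambda+D/8 .$$

Hence $D\le(2+8N)\lambda$, and $\operatorname{Reg}_K(\mu)\le\lambda+D\le(3+8N)\lambda$.

*The deterministic policy.* Suppose that $\pi$ is deterministic. At the witness $r$ for $\ell(s,\pi(s))$, condition (5) gives

$$V^\mu(s)\le V^\pi(s)+\lambda=(r+\gamma'P'V^\pi)(s,\pi(s))+\lambda\le(r+\gamma'P'V^\mu)(s,\pi(s))+2\lambda .$$

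So $\pi$ is admissible in Step 5.

Let $J^{\pi'}(s)$ be the discounted cost of a stationary $\pi'$, and let $N^{\pi'}(s)$ be its discounted number of deviations. In the average of $M_u^{\pi'}(s)$ over $u<T$, the state $s'$ reached after $j$ steps contributes $\gamma'^{\,j}|\{t\ge j:(t,s')\in W\}|/T$. Since $\sum_jj\gamma'^{\,j}/T\le1/3$,

$$J^{\pi'}(s)-\tfrac13\le N^{\pi'}(s)+\frac1T\sum_{u<T}M_u^{\pi'}(s)\le J^{\pi'}(s).\tag{9}$$

Lemma A.2 now gives $J^{\widehat\pi}\le J^\pi\le3N+\frac13$.

For an action with $\ell(s,a)\le2\lambda$, (7) implies $U_t(s)-Q_t(s,a)\le\lambda+2\lambda+4\lambda=7\lambda$. Let $\widehat D=\max_{r\in K,s}(V_r^\mu-V_r^{\widehat\pi})(s)_+$. Average (8) for $\widehat\pi$ over $u<T$. By (7), (9) and $\frac1T\sum_{u<T}\gamma'^{\,T-u}\le\frac13$,

$$\widehat D\le4\lambda+7\lambda\big(3N+\tfrac13\big)+\widehat D/3 .$$

Thus $\widehat D\le(10+32N)\lambda$. Adding $\operatorname{Reg}_K(\mu)$ completes the proof. ∎

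*Proof of Theorem 4.2.* We prove the result for any polytope $K\subseteq\mathcal R$ containing $r^\circ$, with regret measured over $K$.

Run DETOUR for $\lambda=1,\dots,\lceil1/(1-\gamma')\rceil$. The candidates are the resulting plans and $\pi^E$. If $\rho\le1/2$, Lemma 3.1 shows that $\pi^E$ has regret at most $2\rho$. Otherwise $\lceil\rho\rceil\le2\rho$, and the run with $\lambda=\lceil\rho\rceil$ has regret at most $2\rho(3+8\rho)$.

Output the candidate $\mu$ that minimizes the score

$$\max_{\mu'}\max_{r\in K,\,s}\big(V_r^{\mu'}-V_r^\mu\big)(s),$$

where $\mu'$ ranges over the candidates. Scores are computed by linear programming, and each is at most the candidate's regret. For every candidate $\mu'$,

$$\operatorname{Reg}_K(\mu)\le\operatorname{Reg}_K(\mu')+\operatorname{score}(\mu)\le2\operatorname{Reg}_K(\mu').$$

This proves the first bound. The second follows in the same way, using $\rho_{\det}$ and the deterministic outputs. ∎

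### A.3. Proofs of Section 5

We use the smooth and strong canonical PCP theorem in the following form.

**Theorem A.1** (Paradise, 2020). *There are constants $q$ and $\kappa>0$ and a polynomial-time map from Boolean formulas to lists of constraints on $n$ variables in $\{\pm1\}$, with these properties:*

- *Each constraint reads at most $q$ variables, and each variable is read by at most a fraction $q/n$ of the constraints.*
- *Each satisfying assignment $w$ of the formula has an associated $\sigma^w\in\{\pm1\}^n$ that satisfies all constraints.*
- *Every $b\in\{\pm1\}^n$ violates at least a fraction $\kappa\min_w\operatorname{dist}(b,\sigma^w)$ of the constraints.*

*Here $\operatorname{dist}$ is relative Hamming distance, and the minimum is $1$ for an unsatisfiable formula.*

If a randomized polynomial-time algorithm distinguishes uniquely satisfiable formulas from unsatisfiable ones, then NP = RP (Valiant & Vazirani, 1986). Set $\sigma=\sigma^w$ in the first case and $\sigma=0$ in the second.

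A *pseudo-distribution of order $d$* assigns a distribution to $(X_i)_{i\in J}\in\{\pm1\}^J$ for each $|J|\le d$, with consistent marginals. Its *violation* $v$ is the probability of violating a constraint, averaged over constraints. For a tuple $I$ of indices, put $y_I=\mathbb E\prod_{i\in I}X_i$ and $\sigma_I=\prod_{i\in I}\sigma_i$.

Let $\Lambda_t=\sum_{l\le t}1/l$. The distribution $\nu$ draws a length $l\in[t]$ with probability $1/(l\Lambda_t)$, and then $l$ independent uniform indices.

**Lemma A.3** (Sign Agreement). *For every $\eta>0$ there are $t$, $d\ge t+q$ and $C$, independent of the formula, such that every pseudo-distribution of order $d$ satisfies*

$$\mathbb E_{I\sim\nu}\big[|y_I|-\sigma_Iy_I\big]\le\eta+Cv .$$

*Proof.* We first bound the same expression for products of marginals. This step needs only order $q$. Put $\bar y_i=\mathbb EX_i$ and $\bar y_I=\prod_{i\in I}\bar y_i$. Let $\alpha$ and $\beta$ be the averages of $|\bar y_i|$ and $\sigma_i\bar y_i$, so that $|\beta|\le\alpha$.

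Round to $b_i=\operatorname{sign}(\bar y_i)$, breaking ties arbitrarily. Then $\Pr(X_i\ne b_i)=(1-|\bar y_i|)/2$. By a union bound within each constraint, $b$ violates at most a fraction $v+q(1-\alpha)/2$ of them. Also, $\alpha-\beta\le2\operatorname{dist}(b,\sigma)$ in the satisfiable case, and $\alpha-\beta\le1$ otherwise. In both cases Theorem A.1 gives

$$\alpha-\beta\le\frac{2v+q(1-\alpha)}{\kappa}.$$

Consequently,

$$\mathbb E_\nu\big[|\bar y_I|-\sigma_I\bar y_I\big]=\frac1{\Lambda_t}\sum_{l\le t}\frac{\alpha^l-\beta^l}{l}\le\frac{\alpha-\beta}{\Lambda_t}\sum_{l\le t}\alpha^{l-1}\le\frac{q+2tv}{\kappa\Lambda_t}.\tag{10}$$

We now reduce to products by conditioning. Take $d=Bt+q$, for an integer $B$. For independent uniform indices, define the expected conditional entropies

$$\psi_j=\mathbb E\,H(X_{i_{j+1}}\mid X_{i_1},\dots,X_{i_j}),\qquad 0\le j\le Bt.$$

They are nonincreasing and lie in $[0,1]$. Hence some $m\le(B-1)t$ has $\psi_m-\psi_{m+t}\le1/B$.

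Condition on the values of $m$ random indices. This expresses the pseudo-distribution as a mixture of pseudo-distributions of order at least $t+q$, with mean violation $v$. For a random tuple of length $l\le t$, the expected KL divergence between its conditional law and the product of its conditional marginals is

$$l\psi_m-\sum_{j<l}\psi_{m+j}\le t/B .$$

By Pinsker's inequality, the conditional $y_I$ and $\bar y_I$ differ by at most $\sqrt{2t/B}$ on average. The function $y\mapsto|y|-\sigma_Iy$ is convex and $2$-Lipschitz. Averaging (10) over the mixture therefore gives the bound

$$\frac{q+2tv}{\kappa\Lambda_t}+2\sqrt{2t/B}.$$

Choose first $t$ and then $B$ sufficiently large. ∎

*Proof of Theorem 5.1.* Apply Lemma A.3 with $\eta=1/(2k)$. The two actions are $+$ and $-$, and $e=+$.

*The source.* Take register $0$ and registers $(J,\pm)$ for $J\subseteq[n]$ with $|J|\le d$. Set $z_J=x_{J,+}-x_{J,-}$. For $b\in\{\pm1\}^J$, write $b_{J'}=\prod_{i\in J'}b_i$ and define

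$$f_J(b)=2^{-|J|}\sum_{J'\subseteq J}b_{J'}z_{J'}=\langle p^+-p^-,x\rangle .$$

Here $p^\pm$ is the law of $(J',\pm b_{J'})$ for a uniform subset $J'\subseteq J$. Add the comparison $p^+\succeq p^-$ for every $(J,b)$. Add the reverse comparison whenever $J$ is the scope of a constraint violated by $b$.

Finally, add a decision state for each tuple $I$ in the support of $\nu$. Both of its source actions lead to $0$. Write $z_I=z_{J(I)}$, where $J(I)$ is the set of indices occurring an odd number of times in $I$. For fixed $k$, the construction has polynomial size.

Fix $r\in\mathcal R$, and let $\xi=2^{d+1}/h$. The functions $f_J+2^{-|J|}\xi$ are positive and have consistent marginals. Their common mass is $\omega=z_\emptyset+\xi\in(0,1+\xi]$. Dividing by $\omega$ gives a pseudo-distribution with $\omega v\le2^{q+1}\xi$ and $|\omega y_I-z_I|\le\xi$. For $h$ large enough in terms of $k$ alone, Lemma A.3 yields

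$$\mathbb E_\nu\big[|z_I|-\sigma_Iz_I\big]\le(1+\xi)\eta+(2^{q+1}C+2)\xi\le1/k.\tag{11}$$

This choice of $h$ defines $\gamma_k$.

*The target.* At $I$, action $\pm$ leads to register $(J(I),\pm)$ with probability $k/h'$. It leads to a fresh decision state drawn from $\nu$ with probability $(1-1/k)/\gamma'$, and to $0$ otherwise. These probabilities are valid because $h'\ge k(k+1)$. We have

$$Q_r^*(I,+)-Q_r^*(I,-)=r(I,+)-r(I,-)+kz_I .$$

Suppose that the formula is uniquely satisfiable. Consider the policy that plays $\sigma_I$ at $I$ and $e$ elsewhere. Its loss at $I$ is at most $1+k(|z_I|-\sigma_Iz_I)/2$. The first decision thus loses at most $1+k$. By (11), each later decision loses at most $3/2$ on average, and the later decisions have total discounted weight $k-1$. Equation (1) gives $\rho_{\det}\le3k$.

*The reduction.* Given a plan $\mu$, let $\bar\mu=\sum_I\nu(I)\mu_I$. Its mass at decision state $I$ is $k\nu(I)$. Define

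$$\widehat\sigma_I=\frac{\bar\mu(I,+)-\bar\mu(I,-)}{k\nu(I)}\in[-1,1],$$

and compute $\Gamma=\max_{r\in\mathcal R}\mathbb E_\nu[\widehat\sigma_Iz_I]$ by linear programming. If the formula is unsatisfiable, (11) gives $\Gamma\le1/k\le1/3$.

If it is uniquely satisfiable, take the reward with $x_{J,\sigma_J}=1$ for all $J$ and all other entries zero. It has $z_J=\sigma_J$ and $f_J(b)=\mathbb 1\{b=\sigma|_J\}$, so it is feasible. Under this reward, (1) shows that the plan loses at least

$$\tfrac{k^2}{2}\big(1-\mathbb E_\nu[\widehat\sigma_I\sigma_I]\big)$$

from the initial distribution $\nu$. Regret at most $k^2/4$ therefore forces $\Gamma\ge1/2$. So $\Gamma$ distinguishes the two cases. ∎

### A.4. Proofs of Section 6

*Proof of Theorem 6.1.* By Hoeffding's inequality and a union bound over subsets, an empirical distribution on $S$ points has $L_1$ error above $\eta$ with probability at most $2^S\exp(-n\eta^2/2)$. Thus, with probability at least $1-\delta$, all $SA+S$ estimated distributions have error at most $(1-\gamma)/16$.

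On this event, every $r\in[0,1]^{\mathcal S\times\mathcal A}$ satisfies

$$|\widehat v_r-v_r|\le\tfrac1{16},\qquad|\widehat P\widehat v_r-Pv_r|\le\tfrac18,\qquad|\widehat\zeta_r-\zeta_r|\le\tfrac14 .$$

Hence $\widehat{\mathcal R}\subseteq\mathcal R$. Also, $\widehat\zeta_{r^\circ}=1$ on non-expert pairs. It follows that $r^\circ\in\widehat{\mathcal R}$, and that $\widetilde r=(r+r^\circ)/2\in\widehat{\mathcal R}$ for every $r\in\mathcal R$.

The proof of Theorem 4.2 gives $\operatorname{Reg}_{\widehat{\mathcal R}}(\mu)\le12\rho+32\rho^2$. Let $\pi$ attain $\rho$. By linearity in the reward,

$$V_r^*-V_r^\mu=(V_r^*-V_r^\pi)+2(V_{\widetilde r}^\pi-V_{\widetilde r}^\mu)+(V_{r^\circ}^\mu-V_{r^\circ}^\pi)\le2\rho+2\operatorname{Reg}_{\widehat{\mathcal R}}(\mu).$$

The deterministic case is identical. ∎

The lower bound uses two priors with matching moments. Let $Y=\operatorname{Bin}(2L,\frac12)-L$ and $\theta=Y^2/L^2$. Let $\nu_0$ and $\nu_1$ be the laws of $\theta$ given that $Y$ is odd and even, respectively.

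The sum $\sum_y(-1)^y\binom{2L}{L+y}f(y)$ vanishes for every polynomial $f$ of degree below $2L$. So both parities have probability $1/2$, and the priors have equal moments of all orders below $L$. Furthermore, $\nu_0$ is supported on $[L^{-2},1]$, whereas

$$\nu_1(\{0\})=2\binom{2L}{L}4^{-L}\ge L^{-1/2}.$$

**Lemma A.4** (Indistinguishability). *Let $\epsilon\in(0,1]$, and draw $\theta_1,\dots,\theta_b$ independently from one of the two priors. An observation consists of a uniform $j\in[b]$ and a sign of mean $\epsilon\theta_j$. The laws of $n_0=\lfloor b/\epsilon^2\rfloor$ observations under the two priors have total variation distance at most $b2^{-L/2}$.*

*Proof.* Condition on the observed indices, whose law does not depend on the prior. Let $n_j$ be the number of occurrences of $j$. The sign sequences for different indices are independent. For index $j$, their density with respect to uniform signs $(\chi_u)$ is $\mathbb E\prod_{u\le n_j}(1+\epsilon\theta\chi_u)$.

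By Parseval's identity and moment matching, the two densities have squared $L_2$ distance at most $\sum_{l\ge L}\binom{n_j}{l}\epsilon^{2l}$. Moreover, $\mathbb E\binom{n_j}{l}\le(n_0/b)^l/l!$. Summing over $j$ and applying Jensen's inequality bounds the total variation distance by

$$\frac b2\Big(\sum_{l\ge L}\frac1{l!}\Big)^{1/2}\le b2^{-L/2}.\qquad∎$$

*Proof of Theorem 6.2.* Set

$$D=\lceil40RL^{5/2}\rceil,\qquad G=\frac D{3L^2},\qquad\epsilon=\frac Dh,\qquad b=\Big\lfloor\frac S{10D}\Big\rfloor,\qquad m=bD.$$

For large $C$, the hypotheses give $D\le\min\{h,h'\}$ and $b\ge6DL$.

*The construction.* Take register $0$ and registers $(j,\pm)$ for $j\in[m]$. For each $j$, add the comparisons

$$\delta_{j,+}\succeq\delta_0,\qquad\tfrac12(\delta_{j,+}+\delta_{j,-})\succeq\delta_0 .$$

All remaining states, at least $S/2$ of them, are decision states. Call their non-expert pairs *tests*. There are $M\ge SA/3$ tests.

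Assign to each test $i$ a set $B_i\subseteq[m]$ of size $b$, so that distinct sets meet in at most $2b/D$ points. Such sets exist. Split $[m]$ into $b$ groups of size $D$, and let each set choose one random point per group. A given pair fails with probability at most $\exp(-b/(3D))<M^{-2}$.

At decision states, $e$ leads to $0$ in both environments. Test $i$ draws a uniform $j\in B_i$ and then moves as follows:

- In the source, it leads to $(j,\pm)$ with probability $(1\pm\epsilon\theta_{ij})/2$.
- In the target, it leads to $(j,+)$ with probability $G/h'$, and to $0$ otherwise.

Under $\mathbb P_0$, all $\theta_{ij}$ are drawn independently from $\nu_0$. Under $\mathbb P_i$, those of test $i$ are drawn from $\nu_1$ instead. The family consists of all sources that arise in this way.

*Every source has $\rho_{\det}\le3$.* Fix $r\in\mathcal R$, and let $u_j=x_{j,+}-x_0\ge-1/h$. Given $j$, test $i$ goes to $(j,+)$ with probability $\epsilon\theta_{ij}$, and otherwise to $(j,\pm)$ with a uniform sign. The second comparison and (6) therefore give

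$$\operatorname{avg}_{j\in B_i}\theta_{ij}u_j\le2/D .$$

For a test drawn from $\nu_0$, it follows that

$$\operatorname{avg}_{B_i}u_j\le L^2\operatorname{avg}_{B_i}\theta_{ij}\big(u_j+\tfrac1h\big)\le3L^2/D=1/G .$$

In the target, a test $i=(s,a)$ has value

$$Q_r^*(s,a)=r(s,a)+h'x_0+G\operatorname{avg}_{B_i}u_j.\tag{12}$$

For action $e$, the last term is absent. This term is always at least $-1$, and it is at most $1$ for tests drawn from $\nu_0$. Playing the exceptional test, if there is one, and $e$ everywhere else has regret at most $3$.

*The exceptional test must be played.* Under $\mathbb P_i$, with $i=(s,a)$, let $Z=\{j\in B_i:\theta_{ij}=0\}$. A Chernoff bound gives $|Z|\ge b/(2\sqrt L)$ with probability at least $0.95$.

Consider the reward with $x_0=\frac12$, with $x_{j,\pm}=(1\pm\mathbb 1\{j\in Z\})/2$, with value $1$ for $e$ at decision states, and with all other entries zero. It is feasible at registers and comparisons. For a test $i'$, condition (6) reads $D\operatorname{avg}_{B_{i'}}\theta_{i'j}u_j\le1$. The left side is zero for $i'=i$, and is at most $1$ otherwise by the intersection bound. So the reward is feasible.

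When $Z$ is large as above, (12) shows that $a$ beats every other action at $s$ by at least

$$\frac G{4\sqrt L}-1>2R .$$

Any plan with $\mu_s(s,a)\le\frac12$ then has regret above $R$.

*The exceptional test cannot be found.* Let $n_0=\lfloor b/\epsilon^2\rfloor$. Suppose that the learner makes at most $M(n_0+1)/10$ test queries in expectation under $\mathbb P_0$. For $i=(s,a)$, let $\mathcal E_i$ be the event that it queries $i$ at most $n_0$ times and outputs $\mu_s(s,a)\le\frac12$.

At most one action per decision state has mass above $\frac12$, and $A\ge3$. Hence $\sum_i\mathbb P_0(\mathcal E_i)\ge M/2-M/10$, and some $i$ has $\mathbb P_0(\mathcal E_i)\ge0.4$.

The event $\mathcal E_i$ is determined by the first $n_0$ samples of test $i$, the samples of the other pairs, and the learner's randomness. Lemma A.4 gives

$$\mathbb P_i(\mathcal E_i)\ge0.4-b2^{-L/2}\ge0.35 .$$

The learner therefore fails with probability at least $0.3$ under $\mathbb P_i$, a contradiction. On some source, its expected number of queries must exceed

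$$\frac{Mb}{10\epsilon^2}\ge\frac{S^2Ah^2}{600D^3},$$

which proves the theorem. ∎

## B. Related Works

The feasible-set approach to transfer is due to Ramponi et al. (2021) and Metelli et al. (2021). It was extended to episodic exploration by Lindner et al. (2022). Metelli et al. (2023) proved a lower bound quadratic in $S$ for estimating the set in Hausdorff distance. Zhao et al. (2024) treated offline and online data, with transfer under similarity assumptions. Theorem 6.2 concerns a different task, since the learner only has to act in one known target.

Another line of work obtains transfer by identifying the reward, using regularized experts, several environments or a normalization (Cao et al., 2021; Schlaginhaufen & Kamgarpour, 2024; Hao et al., 2026; Villin et al., 2026). Our results require no identification.

The closest objectives are those of Regan & Boutilier (2009) and Lazzati & Metelli (2025a). The former minimize regret by constraint generation with a mixed-integer subproblem, and Xu & Mannor (2009) proved that exact minimization is NP-hard. Rigter et al. (2021) optimize a dynamic-programming surrogate. For interval uncertainty in combinatorial problems, the midpoint is a $2$-approximation (Kasperski & Zieliński, 2006). Lazzati & Metelli (2025b) note the difficulty of the worst-case criterion and adopt an average one, under which the selected reward is $r^\circ$. We know of no earlier polynomial-time regret guarantee for feasible sets that is independent of both horizon and dimension.

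Several of our tools are borrowed. Stopping the ellipsoid method at the first acceptable point follows Carr et al. (2000), and the selection step resembles minimum-distance estimation (Devroye & Lugosi, 2001). The hardness proof uses the relaxations of Sherali & Adams (1990) and the conditioning argument of Barak et al. (2011) and Yoshida & Zhou (2014). The sample lower bound combines moment matching (Lepski et al., 1999) with set designs (Nisan & Wigderson, 1994).
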